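# Momentum and Resets Are Not Interchangeable: Tight Rates for Variance-Reduced Estimators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive gradient estimator can forget gradually, through momentum, or all at once, through resets. In the unified analysis of Luo et al. [1], both mechanisms give the same rates, and the geometry enters through one smoothness constant. We show that two different quantities are involved: the growth $\tau_n$ of independent sums and the growth $\kappa_n$ of martingales.

For six estimators driving normalized steepest descent, we prove upper bounds in every separable reflexive Banach space. We prove matching lower bounds, for every constant tuning, in an associated space with the same $\tau_n$ and $\kappa_n$ up to a factor of 9. When both sequences are bounded, the sample complexity is proportional to $\kappa_\infty$ for momentum, to $\tau_\infty$ for its reset variants, and to $\sqrt{\tau_\infty\kappa_\infty}$ for STORM, PAGE and SPIDER. In one space, momentum has no finite complexity, resets need $\Theta(\varepsilon^{-4})$ samples, and the three variance-reduced methods also need $\Theta(\varepsilon^{-4})$. In that space, deliberately delaying the updates improves both momentum and STORM.

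## 1 Introduction

Stochastic first-order methods estimate the gradient at a moving point. Old samples reduce the variance of the estimate but eventually become obsolete, so the estimator needs a way to forget them. Momentum and STORM [4] discount old samples geometrically. PAGE [6] and SPIDER [5] discard them at random or scheduled times and draw a new batch.

Luo et al. [1] place these methods in one recursion and analyze it in $\kappa$-smooth normed spaces. Within each of their families, all ways of forgetting have the same complexity up to logarithms. Every stochastic error term is controlled by the same martingale inequality, and so carries the same $\kappa$.

This suggests a question: **are momentum and resets really equivalent, and which error terms have to pay for smoothness?**

The two are not equivalent. A batch is drawn at one point, so its samples are conditionally independent. Under momentum, each sample moves the iterate and thereby influences the law of the next sample. We show that an oracle can use this feedback to reproduce a nearly worst-case martingale inside the algorithm's own run. Related work is discussed in Appendix E.

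**Contributions.**

- **Estimation without smoothness.** We bound the errors of six estimators from [1] through $\tau_n$ and $\kappa_n$. The direct noise of STORM costs only $\tau_n$, even though STORM never resets (Theorem 4.1).
- **Tight optimization rates.** We give matching upper and lower bounds for all six methods. The lower bounds use bounded noise and cover all constant parameter choices (Theorem 6.1).
- **A separation.** On the associated space, momentum has finite complexity at every accuracy exactly when the space is superreflexive. The other five methods need only nontrivial Rademacher type (Corollary 6.2).
- **A benefit of delay.** Stepping along a stale estimate restores the reset rate for momentum. It can also improve STORM from $\varepsilon^{-4}$ to $\varepsilon^{-10/3}$ (Theorem 6.3).

## 2 Preliminaries

Let $(\mathcal X,\|\cdot\|)$ be a separable reflexive real Banach space with dual norm $\|\cdot\|_*$. The objective $f$ has an $L$-Lipschitz gradient $g=\nabla f$ and satisfies $f(0)-\inf f\le\Delta$. The oracle returns
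$$G(w,\xi)=g(w)+\zeta(w,\xi).$$
The noise $\zeta$ takes values in a separable Banach space $\mathcal Y\subseteq\mathcal X^*$, normalized so that $\sup_{u\ne0}\|u\|_*/\|u\|_{\mathcal Y}=1$. The setting of [1] is $\mathcal Y=\mathcal X^*$. A stronger norm on $\mathcal Y$ describes structured noise. The letters $c,C$ denote positive universal constants.

**Assumption 2.1 (Noise).** For all $w$, $\mathbb E\zeta(w,\xi)=0$ and $\mathbb E\|\zeta(w,\xi)\|_{\mathcal Y}^2\le\sigma^2$.

**Assumption 2.2 (Lipschitz noise).** For all $w,w'$, $\mathbb E\|\zeta(w,\xi)-\zeta(w',\xi)\|_{\mathcal Y}^2\le\ell^2\|w-w'\|^2$.

Assumption 2.1 holds throughout. Assumption 2.2 is imposed only for STORM, PAGE and SPIDER.

**Steepest descent update.** Given an estimate $v_t$ of $g(w_t)$, we take
$$w_0=0,\qquad w_{t+1}=w_t-\eta J(v_t),\tag{1}$$
where $J$ is any Borel map with $\|J(v)\|\le1$ and $\langle v,J(v)\rangle=\|v\|_*$. In a Hilbert space this is the normalized update of [1]. Unlike mirror descent, it needs no strongly convex function.

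**Definition 2.3 (Profiles).** The *martingale profile* $\kappa_n$ is the least constant such that
$$\mathbb E\Big\|\sum_{i=1}^nY_i\Big\|_*^2\le\kappa_n\sum_{i=1}^n\mathbb E\|Y_i\|_{\mathcal Y}^2$$
for all $\mathcal Y$-valued martingale differences $Y_1,\dots,Y_n$. The *independent profile* $\tau_n$ is the least such constant for independent centered $Y_i$.

These are squared finite-length type constants; see [15]. Both sequences are nondecreasing, with limits $\tau_\infty,\kappa_\infty\in[1,\infty]$. They satisfy
$$1=\tau_1=\kappa_1\le\tau_n\le\kappa_n,\qquad \kappa_{jn}\le j\kappa_n.\tag{2}$$
The last inequality follows by cutting a sum into $j$ blocks and applying Cauchy–Schwarz. For $\theta\in(0,1)$, define
$$n_\tau(\theta)=\min\{n:\tau_n\le\theta^2n\},\qquad n_\kappa(\theta)=\min\{n:\kappa_n\le\theta^2n\},$$
with $\min\emptyset=\infty$. Both are at least 2.

## 3 The Estimators

At a *reset*, $v_t$ is the mean of $G(w_t,\cdot)$ over $B$ fresh samples. Time 0 is always a reset, and the reset times are independent of the samples. At all other times,
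$$\begin{aligned}
\text{Family 1:}\quad&v_t=\beta v_{t-1}+(1-\beta)G(w_t,\xi_t),\\
\text{Family 2:}\quad&v_t=G(w_t,\xi_t)+\beta\big(v_{t-1}-G(w_{t-1},\xi_t)\big).
\end{aligned}$$

**Table 1.** The six estimators, named as in [1].

| Way of forgetting | Family 1 | Family 2 |
|---|---|---|
| $\beta\in(0,1)$, no reset after time 0 | Momentum | STORM |
| $\beta=1$, reset with probability $p$ | Probabilistic momentum | PAGE |
| $\beta=1$, reset every $E$ steps | Periodic momentum | SPIDER |

Cost is the number of samples drawn. An estimator has *memory* $n\ge2$ if $B=n$ and, according to its row, $\beta=1-1/n$, $p=1/n$ or $E=n$.

### 3.1 Error Dynamics

Between resets, the error $e_t=v_t-g(w_t)$ satisfies, in Families 1 and 2 respectively,
$$e_t=\beta e_{t-1}+(1-\beta)\zeta(w_t,\xi_t)-\beta\big(g(w_t)-g(w_{t-1})\big),\tag{3}$$
$$e_t=\beta e_{t-1}+\zeta(w_t,\xi_t)-\beta\zeta(w_{t-1},\xi_t).\tag{4}$$

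## 4 Estimation Error Bound

**Theorem 4.1 (Estimation error).** Let each $w_t$ be determined by the samples and resets before time $t$, with $\|w_t-w_{t-1}\|\le\eta$. An estimator with memory $n$ satisfies, for all $t$,
$$\mathbb E\|e_t\|_*\le3\sigma\sqrt{a_n/n}+4\eta\,\Gamma_n,\tag{5}$$
where $a_n$ and $\Gamma_n$ are as follows.

| Estimator | $a_n$ | $\Gamma_n$ |
|---|---|---|
| Momentum | $\kappa_n$ | $Ln$ |
| Probabilistic or periodic momentum | $\tau_n$ | $Ln$ |
| STORM, PAGE or SPIDER | $\tau_n$ | $\ell\sqrt{n\kappa_n}$ |

The first term comes from the noise itself and the second from the motion of the iterate. Applying a martingale inequality directly to STORM would give $a_n=\kappa_n$. The proof instead freezes the query point over each memory window and absorbs the resulting error into the second term.

The bound also holds with high probability, still without smoothness.

**Proposition 4.2 (High probability).** Suppose the assumptions hold in the sub-Gaussian form of [1], that is, $\mathbb E\exp(\|\zeta\|_{\mathcal Y}^2/\sigma^2)\le2$ and likewise for differences. Consider momentum, periodic momentum, STORM or SPIDER. With probability at least $1-\delta$, $\max_{t\le T}\|e_t\|_*$ is at most $C$ times the right side of (5), with $\tau_n$ and $\kappa_n$ each increased by $\log(2T/\delta)$.

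Both results are proved in Appendix A.

## 5 Instantiations of the Profiles

### 5.1 Noise Measured in the Dual Norm

**Proposition 5.1.** Let $\mathcal Y=\mathcal X^*$.

1. If $\mathcal X^*$ is $\kappa$-smooth, then $\kappa_\infty\le\kappa$.
2. If $\mathcal X=\ell_q$ with $2\le q<\infty$, then $\tau_n$ and $\kappa_n$ are of order $n^{1-2/q}$, with constants depending on $q$.
3. If $\mathcal X$ is superreflexive, then $\kappa_n=o(n)$. Otherwise $\kappa_n\ge n/36$ for all $n$.
4. If $\mathcal X^*$ has nontrivial Rademacher type, then $\tau_n=o(n)$. Otherwise $\tau_n=n$ for all $n$.
5. There is a separable reflexive space $\mathcal X_J$ with $\tau_\infty<\infty$ and $\kappa_n\ge n/36$ for all $n$.

### 5.2 Greedy Descent over a Dictionary

The profiles also differ in a familiar geometry. Let $\mathcal H$ be a finite class of at least two $\{0,1\}$-valued functions, and let $\mathcal X=\ell_1(\mathcal H)$. Update (1) can then be taken to change the weight of one function, as in boosting. A sampled point $a$ contributes a multiple of $\delta_a=(h(a))_{h\in\mathcal H}$ to the gradient. Accordingly, let the unit ball of $\mathcal Y$ be the convex hull of the vectors $\pm\delta_a$.

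**Proposition 5.2.** With VC and Ldim denoting the Vapnik–Chervonenkis and Littlestone dimensions,
$$\tfrac14\mathrm{VC}(\mathcal H)\le\tau_\infty\le C\,\mathrm{VC}(\mathcal H),\qquad
\tfrac14\mathrm{Ldim}(\mathcal H)\le\kappa_\infty\le C\log|\mathcal H|.$$

For thresholds on $d\ge2$ points, this gives $\tau_\infty\asymp1$ and $\kappa_\infty\asymp\log d$. Both propositions follow from classical results; see Appendix B. The next example shows how the difference affects an algorithm.

**Example 5.3 (Momentum follows its own noise).** Take a ternary tree of depth $T$. For each node $u$, let $h_u$ be the indicator of the path from the root to $u$. Let $\mathcal H$ consist of these functions and the zero function. Its VC dimension is 1.

Order the node coordinates by depth, and let $J$ choose the first coordinate of largest magnitude. Let $f$ depend only on the coordinate of the zero function, with slope $2\varepsilon<\sigma/3$ at the origin.

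Let $u(w)$ be the last node with a nonzero coordinate in $w$, or the root if there is none. The oracle draws a uniform child $u'$ of $u(w)$ and uses the noise $\frac\sigma2(\delta_{u'}-\mathbb E\delta_{u'})$. At a leaf it uses zero noise. The noise equals $\sigma/3$ on the subtree of $u'$, equals $-\sigma/6$ on the sibling subtrees, and vanishes elsewhere.

Run momentum with $B=1$. By induction, the sampled children form a descending path. Indeed, $v_t$ is an average with positive weights, so its largest magnitude is $\sigma/3$, attained exactly on the subtree of the newest child. The step is therefore taken along that child's coordinate.

Thus $\|g(w_t)\|_*=2\varepsilon$ for all $t\le T$, whatever $\beta$ and $\eta$ are. In contrast, the error bound (5) for periodic momentum does not depend on $T$.

## 6 Optimization Guarantees

### 6.1 Matching Upper and Lower Bounds

The lower bounds use the *lift* $\widehat{\mathcal X}$ of $\mathcal X$. It consists of the vectors
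$$w=(z,r,x,y,s)\in\ell_2\times\mathbb R\times\ell_2(\mathcal X)\times\mathbb R\times\mathbb R^2,$$
with primal and dual norms
$$\|w\|=\max\{|z|,\ |r|,\ \|x\|+|y|+|s|\},$$
$$\|v\|_*=|v^z|+|v^r|+\max\{\|v^x\|_*,|v^y|,|v^s|\}.$$
Here $|\cdot|$ is the Euclidean norm. The noise norm is given by the second formula, with $\ell_2(\mathcal Y)$ in the $x$ block.

The dual and noise norms are each within a factor $\sqrt3$ of the $\ell_2$-sum of their blocks. The inequalities defining the profiles are preserved by $\ell_2$-sums. Hence lifting increases each profile by a factor of at most 9.

Take $\ell=L$ and define
$$Q(\theta)=\begin{cases}
\dfrac{\Delta L}{\varepsilon^2}\,n_\kappa(\theta)&\text{for momentum},\\[2mm]
\dfrac{\Delta L}{\varepsilon^2}\,n_\tau(\theta)&\text{for probabilistic and periodic momentum},\\[2mm]
n+\dfrac{\Delta L}{\varepsilon^2}\sqrt{n\kappa_n},\quad n=n_\tau(\theta),&\text{for STORM, PAGE and SPIDER}.
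\end{cases}$$

**Theorem 6.1 (Tight rates).** There are universal constants $c,C$ such that the following holds for each of the six methods, whenever $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$.

1. *Upper bound.* Suppose $Q(\varepsilon/(54\sigma))$ is finite. On both $\mathcal X$ and $\widehat{\mathcal X}$, some tuning achieves $\frac1T\sum_{t<T}\mathbb E\|g(w_t)\|_*\le\varepsilon$ on every instance, with at most $C\,Q(\varepsilon/(54\sigma))$ samples in expectation.
2. *Lower bound.* Fix any $J$, $\eta$ and $B$, any value of $\beta$, $p$ or $E$, and a positive integer $N\le c\,Q(1000\varepsilon/\sigma)$. There is an instance on $\widehat{\mathcal X}$ where, with probability at least $0.9$, every iterate computed from at most $N$ samples has $\|g(w_t)\|_*>\varepsilon$. Its noise is bounded by $\sigma$ for every sample. For Family 2, the noise is also $L$-Lipschitz for every sample.

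Call the *complexity* of a method the least sample budget with which some tuning produces an $\varepsilon$-stationary iterate, with probability at least $1/2$, on every instance. Part 2 bounds it from below. Part 1 at accuracy $\varepsilon/4$, together with Markov's inequality, bounds it from above. Substituting the profiles gives the following.

**Corollary 6.2.** As $\varepsilon\to0$, the complexities on $\widehat{\mathcal X}$ have the orders in Table 2. For $\mathcal Y=\mathcal X^*$, momentum has finite complexity on $\widehat{\mathcal X}$ for all $\varepsilon$ if and only if $\mathcal X$ is superreflexive. Each of the other five methods has this property if and only if $\mathcal X^*$ has nontrivial type.

**Table 2.** Tight complexities on the lift. The last three rows suppress $\Delta$, $L$ and $\sigma$.

| Geometry | Momentum | Probabilistic or periodic momentum | STORM, PAGE, SPIDER |
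|---|---|---|---|
| $\kappa_\infty<\infty$ | $\kappa_\infty\Delta L\sigma^2\varepsilon^{-4}$ | $\tau_\infty\Delta L\sigma^2\varepsilon^{-4}$ | $\sqrt{\tau_\infty\kappa_\infty}\,\Delta L\sigma\varepsilon^{-3}$ |
| Thresholds on $d$ points | $\varepsilon^{-4}\log d$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}\sqrt{\log d}$ |
| $\ell_q$, $2\le q<\infty$ | $\varepsilon^{-q-2}$ | $\varepsilon^{-q-2}$ | $\varepsilon^{-q-1}$ |
| $\mathcal X_J$ | $\infty$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |

In the lower bound, the $z$ block of the iterate records the samples seen so far. The oracle reads this record and generates a nearly extremal martingale in the $x$ block of the estimate. That martingale is larger than the true gradient in the $s$ block, so steepest descent does not move $s$. The proofs are in Appendices C and D.

### 6.2 Delayed Updates

The obstruction needs each sample to influence the next query. It can therefore be weakened by the delayed update
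$$w_{t+1}=w_t-\eta J(v_{\max\{t-D,0\}}).\tag{6}$$

**Theorem 6.3 (Delay helps).** In the setting of Theorem 6.1, update (6) with a suitable delay achieves the accuracy in part 1 with the following sample counts.

1. Momentum needs at most $C\Delta L\,n_\tau(c\varepsilon/\sigma)/\varepsilon^2$ samples.
2. If $\tau_\infty<\infty$, STORM needs at most $C\tau_\infty\big(\sigma^2\varepsilon^{-2}+\Delta L\sigma^{4/3}\varepsilon^{-10/3}\big)$ samples.

On the lift of $\mathcal X_J$, delay thus takes momentum from infinite complexity to $O(\varepsilon^{-4})$, and STORM from $\Theta(\varepsilon^{-4})$ to $O(\varepsilon^{-10/3})$.

## 7 Conclusion

The smoothness constant in [1] stands in for two geometric quantities. Momentum depends on the martingale profile, its reset variants on the independent profile, and the difference-based estimators on both. Theorem 6.1 shows that no guarantee for these methods stated in terms of the profiles can be improved beyond constants, including the constant in the argument of $Q$.

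The lower bounds concern the six methods with constant parameters, on the lifted norm. They are not claims about all algorithms or about every given norm. As in [1], the oracle need not be the gradient of a sample loss. The second-order family of [1] is not treated here.

## References

1. Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.
2. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
3. A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.
4. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
5. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
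6. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
7. J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
8. I. Sokolov, A. Tyurin, P. Richtárik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.
9. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.
10. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
11. Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
12. G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math. 20, 1975.
13. G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press, 2016.
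14. R. C. James. Nonreflexive spaces of type 2. Israel J. Math. 30, 1978.
15. A. Pietsch, J. Wenzel. *Orthonormal Systems and Banach Space Geometry.* Cambridge University Press, 1998.
16. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
17. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
18. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields 161, 2015.
19. A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.
20. M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
21. L. Lei, C. Ju, J. Chen, M. I. Jordan. Non-convex finite-sum optimization via SCSG methods. NeurIPS, 2017.

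# Appendices

Appendix A proves the estimation bounds and Appendix B computes the profiles. Appendices C and D prove the optimization upper and lower bounds. Appendix E covers earlier work.

## A Proofs for the Estimation Error Bound

**Proof of Theorem 4.1.** The samples in a batch are independent given the query point. Hence the error at a reset has expected norm at most $\sigma\sqrt{\tau_n/n}$.

*Estimators with resets.* Condition on all reset times, and let $A$ be the number of steps since the latest reset. Then $\mathbb EA\le n$.

In Family 1, (3) adds at most $L\eta A$ to the reset error. In Family 2, (4) adds $A$ martingale differences, each with second moment at most $\ell^2\eta^2$. Cut these into $\lceil A/n\rceil$ blocks of length at most $n$. Each block has expected norm at most $\ell\eta\sqrt{n\kappa_n}$, and $\mathbb E\lceil A/n\rceil\le2$. This proves (5) for these four estimators.

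*Momentum.* Partition $\{1,\dots,t\}$ into the blocks
$$I_m=\{j\ge1:mn\le t-j<(m+1)n\},\qquad m\ge0.$$
On $I_m$ we have $\beta^{t-j}\le e^{-m}$, and $\sum_me^{-m}<2$. So any martingale differences with $\mathbb E\|Y_j\|_{\mathcal Y}^2\le b^2$ satisfy
$$\mathbb E\Big\|\sum_{j=1}^t\beta^{t-j}Y_j\Big\|_*\le2b\sqrt{n\kappa_n}.\tag{7}$$
If the terms of each block are independent given the past of that block, then (7) holds with $\tau_n$ in place of $\kappa_n$.

Unroll (3) and apply (7) with $b=\sigma/n$. This gives
$$\mathbb E\|e_t\|_*\le\sigma\sqrt{\tau_n/n}+2\sigma\sqrt{\kappa_n/n}+L\eta n.$$

*STORM.* For $j\in I_m$, put $\bar w_j=w_{\min I_m}$. The noise added at time $j$ in (4) equals $\frac1n\zeta(\bar w_j,\xi_j)+Y_j$, where
$$Y_j=\tfrac1n\big(\zeta(w_j,\xi_j)-\zeta(\bar w_j,\xi_j)\big)+\beta\big(\zeta(w_j,\xi_j)-\zeta(w_{j-1},\xi_j)\big).\tag{8}$$
Within a block, the terms $\frac1n\zeta(\bar w_j,\xi_j)$ are conditionally independent and centered. By the independent form of (7), they contribute at most $2\sigma\sqrt{\tau_n/n}$.

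Since $\|w_j-\bar w_j\|\le n\eta$, the $Y_j$ are martingale differences with second moment at most $(2\ell\eta)^2$. By (7), they contribute at most $4\ell\eta\sqrt{n\kappa_n}$. Adding the initial error gives (5). ∎

**Proof of Proposition 4.2.** Let $Y_1,\dots,Y_n$ be martingale differences with $\mathbb E_{j-1}\exp(\|Y_j\|_{\mathcal Y}^2/b^2)\le2$, and let $M_j$ be their partial sums. We claim that, with probability at least $1-\delta$,
$$\|M_n\|_*\le b\sqrt n\big(\sqrt{\kappa_n}+C\sqrt{\log(1/\delta)}\big).\tag{9}$$

Define
$$U_n(u)=\|u\|_*,\qquad U_{j-1}(u)=\sup_Y\mathbb E\,U_j(u+Y),$$
where the supremum is over centered $Y$ with $\mathbb E\|Y\|_{\mathcal Y}^2\le b^2$. Each $U_j$ is 1-Lipschitz. Nearly optimal laws can therefore be chosen constant on the cells of a fine countable partition of $\mathcal Y$. Concatenating them gives a martingale, so $U_0(0)\le b\sqrt{n\kappa_n}$.

Put $d_j=U_j(M_j)-\mathbb E_{j-1}U_j(M_j)$. Since $\mathbb E_{j-1}U_j(M_j)\le U_{j-1}(M_{j-1})$, we have
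$$\|M_n\|_*\le U_0(0)+\sum_jd_j.$$
Also $|d_j|\le\|Y_j\|_*+\mathbb E_{j-1}\|Y_j\|_*$. The scalar sub-Gaussian Azuma inequality now gives (9).

For independent $Y_j$, replace the supremum by the actual law of $Y_j$. The same argument gives (9) with $\tau_n$.

The proof of Theorem 4.1 uses $O(T^2)$ batch and block sums over all $t\le T$. Apply (9) to each and take a union bound. ∎

## B Proofs for the Instantiations

We use the following published results.

- **(F1)** A superreflexive space satisfies $\mathbb E\|\sum Y_i\|^2\le K\,\mathbb E(\sum\|Y_i\|^a)^{2/a}$ for all martingale differences, for some $a\in(1,2]$ and $K<\infty$. The space $\ell_a$ does so with exponent $a$ [12, 13].
- **(F2)** A space is superreflexive if and only if its dual is. If it is not, then for every $m$ there are vectors $x_j$ and functionals $u_i$ of norm at most 1 with $u_i(x_j)=\frac12\mathbf 1\{i\le j\}$ for $i,j\le m$ (James; see [13]).
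- **(F3)** A space either has Rademacher type $a>1$ or contains every $\ell_1^m$ almost isometrically (Pisier; see [16, Ch. 9]).
- **(F4)** There is a nonreflexive space of type 2 [14].
- **(F5)** For points $a_i$, real numbers $b_i$ and independent signs $\epsilon_i$, we have $\mathbb E\max_h|\sum\epsilon_ib_ih(a_i)|^2\le C\,\mathrm{VC}(\mathcal H)\sum b_i^2$ (Dudley; see [16, Ch. 14]).

**Proof of Proposition 5.1.** For part 1, iterate the smoothness inequality along the martingale.

For part 2, use (F1) with $a=q/(q-1)$ and Hölder's inequality. Randomly signed coordinate vectors give the matching lower bound.

In part 3, the superreflexive case follows from (F1) in the same way. Otherwise, apply (F2) to $\mathcal X^*$ with $m=2^n$, and put $x_j'=2x_j-x_m$. Then $\|x_j'\|_*\le3$, and $u_i(x_j')$ equals $\frac12$ for $i\le j$ and $-\frac12$ for $i>j$.

Run a random binary search on $\{1,\dots,m\}$. At step $t$, let $j_t$ be the last index of the left half. Keep the left half if $\epsilon_t=1$ and the right half otherwise. The final index $i$ satisfies $u_i(\epsilon_tx'_{j_t})=\frac12$ for every $t$. So the martingale $\sum_t\epsilon_tx'_{j_t}$ has norm at least $n/2$, which gives $\kappa_n\ge n/36$.

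Part 4 follows from (F3) and symmetrization.

For part 5, take finite-dimensional subspaces of the space in (F4) that contain these martingales for $n=1,2,\dots$. Let $\mathcal X_J^*$ be their $\ell_2$-sum. It is separable and reflexive, and it has type 2. ∎

**Proof of Proposition 5.2.** For the lower bounds, take $Y_t=\epsilon_t\delta_{a_t}$ along a shattered set of size $n$, or along a random path in a shattered tree of depth $n$. Some $h$ has $h(a_t)=\mathbf 1\{\epsilon_t=1\}$ for all $t$. Hence $\mathbb E\|\sum Y_t\|_*^2\ge n^2/4$.

For the upper bound on $\tau_\infty$, symmetrize and condition on the $Y_i$. By convexity, the worst case is $Y_i=\pm\|Y_i\|_{\mathcal Y}\delta_{a_i}$, and (F5) applies.

For the upper bound on $\kappa_\infty$, take $q=\max\{2,\log|\mathcal H|\}$. The $\ell_q$ norm is $(q-1)$-smooth and within a factor $e$ of the $\ell_\infty$ norm. ∎

## C Proofs of the Optimization Upper Bounds

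**Proof of Theorem 6.1, part 1.** For any $v$,
$$\langle g(w_t),J(v)\rangle\ge\|g(w_t)\|_*-2\|v-g(w_t)\|_*.$$
Combining this with smoothness and summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\|g(w_t)\|_*\le\frac\Delta{\eta T}+\frac{L\eta}2+2\max_t\mathbb E\|e_t\|_*.\tag{10}$$
On the lift, (5) holds with an extra factor of at most 3.

Let $\theta=\varepsilon/(54\sigma)$. Use memory $n_\kappa(\theta)$ for momentum and $n_\tau(\theta)$ for the other methods. Set
$$\eta=\frac{\varepsilon}{72(L+\Gamma_n)},\qquad T=\Big\lceil\frac{3\Delta}{\varepsilon\eta}\Big\rceil.$$
Then (10) is at most $\varepsilon$. The expected number of samples is at most $n+2T\le CQ(\theta)$. ∎

**Proof of Theorem 6.3.** Under (6), inequality (10) holds with an additional term $2L\eta D$. Moreover, the iterates at any $D$ consecutive positive times are determined by samples drawn before those times. The noise terms over such an interval are therefore conditionally independent.

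For momentum, take $D=n=n_\tau(c\varepsilon/\sigma)$. The independent form of (7) applies, so (5) holds with $a_n=\tau_n$. Choosing $\eta=c\varepsilon/(Ln)$ gives the claim.

For STORM, take
$$n=\lceil C\tau_\infty\sigma^2/\varepsilon^2\rceil,\qquad D=\lceil(\tau_\infty n^2)^{1/3}\rceil\le n.$$
Cut each block $I_m$ into at most $\lceil n/D\rceil$ intervals of length at most $D$. The terms (8) in that block contribute at most
$$Ce^{-m}\lceil n/D\rceil L\eta\sqrt{D\tau_\infty}\le2Ce^{-m}L\eta D.$$
Hence $\mathbb E\|e_t\|_*=O(\sigma\sqrt{\tau_\infty/n}+L\eta D)$. With $\eta=c\varepsilon/(LD)$, the cost is $O(n+\Delta LD/\varepsilon^2)$, as claimed. ∎

## D Proof of the Lower Bound

On the lift, every steepest direction $d=J(v)$ satisfies
$$v^z\ne0\ \Rightarrow\ d^z=v^z/|v^z|,\qquad v^r>0\ \Rightarrow\ d^r=1,\tag{11}$$
$$|v^s|<\max\{\|v^x\|_*,|v^y|\}\ \Rightarrow\ d^s=0.\tag{12}$$
These are the equality conditions in $\langle v,d\rangle\le\|v\|_*$.

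### D.1 Construction of the Noise

**Lemma D.1 (Finite symmetric extremizers).** For each $k$, there are a finite probability space $A$ with a measure-preserving involution, and maps $y_i:A^i\to\mathcal Y$ for $i\le k$, with the following properties. Each $y_i$ changes sign when the involution is applied to its last argument. For independent letters $a_i\in A$, the vectors $Y_i=y_i(a_1,\dots,a_i)$ satisfy
$$\sum_i\mathbb E\|Y_i\|_{\mathcal Y}^2\le k,\qquad\mathbb E\Big\|\sum_iY_i\Big\|_*^2\ge\frac{k\kappa_k}5.$$
The same holds with $\tau_k$ in place of $\kappa_k$ and with each $y_i$ depending only on $a_i$.

*Proof.* Take martingale differences whose ratio in Definition 2.3 exceeds $\frac45\kappa_k$. Approximate them in $L_2$ by adapted simple functions, and subtract conditional means in the finite filtration these generate. The subtracted terms are arbitrarily small, so the ratio still exceeds $\frac45\kappa_k$. Scale so that the second moments sum to $k/4$.

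Let a letter contain one independent draw of the next transition for each of the finitely many possible pasts. This represents the differences as $\tilde y_i(a_1,\dots,a_i)$ with i.i.d. letters.

Now use pairs $(a_i,a_i')$ as letters, with swapping as the involution, and set
$$y_i=\tilde y_i(a_1,\dots,a_{i-1},a_i)-\tilde y_i(a_1,\dots,a_{i-1},a_i').$$
The second moments grow by a factor of at most 4. By Jensen's inequality, conditionally on the unprimed letters, the expected squared norm of the sum does not decrease. The independent case is the same, with each variable approximated separately. ∎

**Lemma D.2 (Static noise).** For all $m,N\ge1$, there is a symmetric random $Z\in\ell_2(\mathcal Y)$ of norm at most $\sigma$ with the following property. Let $Z_1,\dots,Z_N$ be independent copies. Let $\lambda_i\in[0,1]$ be fixed weights, of which some $m$ or fewer sum to at least $\frac12$. Then, with probability at least $1-1/(10N)$,
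$$\Big\|\sum_i\lambda_iZ_i\Big\|_*\ge\frac\sigma{15}\sqrt{\tau_m/m}.$$

*Proof.* Take independent $Y_1,\dots,Y_m$ from Lemma D.1. Let $V=Y_I$, where $I$ is an independent uniform index. Then $\mathbb E\|V\|_{\mathcal Y}^2\le1$.

In a sum of $m$ independent copies of $V$, discard repeated indices. By Jensen's inequality, this does not increase the expected squared norm. Each index appears with the same probability, which is at least $1-1/e$. Averaging over the set of indices that appear gives
$$\mathbb E\Big\|\frac1m\sum_{i\le m}V_i\Big\|_*^2\ge(1-1/e)^2\frac{\tau_m}{5m}\ge\frac{\tau_m}{13m}.$$
For the weighted sum, discard the terms outside the distinguished set, pad with zero weights to $m$ terms, and average over permutations. Jensen's inequality gives $\mathbb E\|\sum\lambda_iV_i\|_*^2\ge\tau_m/(52m)$.

Let $Z=\frac{\sigma}{2\sqrt K}(V^1,\dots,V^K)$ consist of $K$ independent copies, and replace it by zero if its norm exceeds $\sigma$. Before this truncation, all the squared norms involved are averages of $K$ independent bounded variables. As $K\to\infty$, Chebyshev's inequality shows that, with probability tending to 1 uniformly in the weights, no $Z_i$ is truncated and the stated bound holds. Here we use $4\cdot52<15^2$. ∎

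**Lemma D.3 (Adaptive noise).** Consider momentum, with $\alpha=1-\beta$, or a Family 2 method, with $\alpha=1$. Let $N\ge1$, $b>0$, and let $k\ge1$ satisfy $(1-\beta)k\le1$. There is a centered noise in the $z$ and $x$ blocks that, for every sample, is bounded by $2b$ and is $(8b/\eta)$-Lipschitz, and that has the following property.

If $f$ does not depend on $z$ or $x$, then with probability at least $0.9$,
$$\|v_t^x\|_*\ge\frac{\alpha b}{34}\sqrt{k\kappa_k}\tag{13}$$
for every $t\le N$ that is at least $2k-1$ steps after the latest reset.

*Proof.* **Step 1: The oracle.** Take $A$ and $y_i$ from Lemma D.1, and let $K$ be a large multiple of $k$. A *symbol* is
$$\omega=(a^1,\dots,a^K,\epsilon),$$
consisting of $K$ independent letters and a uniform sign. A sample is
$$\xi=(\omega^0,\dots,\omega^N,\pi),$$
consisting of independent symbols, one for each time, and a *priority* $\pi$ uniform on $\{1,\dots,P\}$. A *history* of length $t\le N$ is a sequence $h=(\omega_0,\dots,\omega_{t-1})$ of symbols.

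We run $K$ copies of the martingale with staggered starting times. For copy $\nu$, divide time into *cycles* of length $k$, starting at the times congruent to $\nu$ modulo $k$. Suppose $h$ has length $t$, and $t$ is the $i$-th time in a cycle that starts at a nonnegative time. Put
$$X_h^\nu(\omega)=\beta^{i-1}y_i(a^\nu_{t-i+1},\dots,a^\nu_{t-1},a^\nu).$$
If the cycle starts at a negative time, put $X_h^\nu(\omega)=0$.

Let $X_h(\omega)=\frac b{2\sqrt K}(X_h^\nu(\omega))_{\nu\le K}$, replaced by zero if its $\ell_2(\mathcal Y)$ norm exceeds $b$. Applying the involution to all letters of $\omega$ shows that $X_h$ is centered.

Choose orthonormal vectors in $\ell_2$ indexed by pairs $(t,\mathbf a)$ with $\mathbf a\in A^K$. For $\omega=(\mathbf a,\epsilon)$, let $u_t(\omega)$ be $\epsilon$ times the corresponding vector. Define
$$z_h=-\eta\sum_{j<t}u_j(\omega_j),\qquad\psi_h(z)=\min\big\{1,\,(2-4|z-z_h|/\eta)_+\big\}.$$
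Distinct points $z_h$ are at least $\eta$ apart. So at most one $\psi_h$ is nonzero at any point, and $\psi_h=1$ within distance $\eta/4$ of $z_h$.

Writing $t$ for the length of $h$ in each summand, set
$$\zeta^z(w,\xi)=\sum_h\psi_h(z)\,\lambda\Lambda^{Pt+\pi}u_t(\omega^t),\qquad
\zeta^x(w,\xi)=\sum_h\psi_h(z)X_h(\omega^t).$$
Here $\Lambda>1$ is chosen below and $\lambda=b\Lambda^{-P(N+1)}$. This noise is centered and bounded by $2b$. The bumps are $(4/\eta)$-Lipschitz and do not overlap, so the noise is $(8b/\eta)$-Lipschitz.

**Step 2: The iterate records the history.** Take $P$ so large that, with probability at least $0.95$, each batch up to time $N$ has a unique sample of highest priority. Condition on the reset times and on such priorities.

Let $\omega_t$ be the time-$t$ symbol of the sample drawn at time $t$, using the sample of highest priority at a reset. Call these symbols *recorded*. They are i.i.d. and independent of all unrecorded symbols. Put $h_t=(\omega_0,\dots,\omega_{t-1})$.

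We claim that $|z_t-z_{h_t}|\le t\eta/(4N)$ for $t\le N$. This holds at time 0. Suppose it holds through time $t$. Then the oracle uses history $h_j$ at $w_j$ for every $j\le t$.

Unroll the estimator. The vector $v_t^z$ contains the term $\lambda\Lambda^{Pt+\pi}u_t(\omega_t)$, where $\pi$ is the priority of the recorded sample, with coefficient at least $\min\{\alpha,1/B\}$. Every other term has a strictly smaller power of $\Lambda$. The coefficients of those terms have absolute sum at most $2N+1$.

For $\Lambda$ large enough in terms of $N$, $\alpha$ and $B$, the direction $v_t^z/|v_t^z|$ is therefore within $1/(4N)$ of $u_t(\omega_t)$. By (11), the claim follows at time $t+1$.

**Step 3: The size of the estimate.** First ignore the truncation and the factor $b/(2\sqrt K)$. Fix $t$ as in the statement and a copy $\nu$. The latest cycle of that copy completed by time $t$ starts at some $t_0\ge t-2k+2$, which is after the latest reset. The evaluations of this cycle at its recorded letters contribute
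$$\alpha\sum_{i=1}^k\beta^{t-t_0-i+1}\beta^{i-1}Y_i=\alpha\beta^{t-t_0}\sum_{i=1}^kY_i$$
to copy $\nu$ of $v_t^x$.

Every other term either has an unrecorded last letter or uses only letters of another cycle. In both cases it has mean zero given the recorded letters of this cycle. Since $\beta\ge1-1/k$, we have $\beta^{2k-2}\ge e^{-2}$. By Jensen's inequality, copy $\nu$ has expected squared norm at least $\alpha^2e^{-4}k\kappa_k/5$.

The copies are independent and bounded uniformly in $K$. Also, each position in the cycle is occupied by $K/k$ copies at any time. Hence every untruncated evaluation of $X_h$ during the run has expected squared norm at most $b^2/4$.

There are at most $(N+1)(B+2)$ such evaluations. For large $K$, Chebyshev's inequality shows that, with probability at least $0.95$, none is truncated and (13) holds at all the stated times. Here we use $2e^2\sqrt5<34$. ∎

### D.2 Proof of Theorem 6.1, Part 2

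Put $\theta=1000\varepsilon/\sigma<1$ and $R=\Delta/(4\varepsilon)$. We repeatedly use the *ramp*
$$f(w)=\int_0^{s^{(1)}}\min\big\{2\varepsilon,\ (2\varepsilon+L(u+R))_+\big\}\,du,$$
where $s=(s^{(1)},s^{(2)})$. It is $L$-smooth, and its initial gap is $2\varepsilon R+2\varepsilon^2/L\le\Delta$. Its gradient has norm $2\varepsilon$ as long as $s$ has moved in at most $R/\eta$ steps.

With the static noise of Lemma D.2 in the $x$ block, $v_t^x$ is a convex combination of the sampled noise vectors, for all six methods. The weights depend only on the reset times. If $m<n_\tau(\theta)$, the bound in that lemma exceeds $2\varepsilon$. A union bound and (12) therefore give the following.

> **(S)** Let $m<n_\tau(\theta)$. On the ramp with static noise, with probability at least $0.9$, $s$ does not move at any step within the budget at which some $m$ or fewer samples carry at least half the weight.

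**Probabilistic and periodic momentum.** Let $n=n_\tau(\theta)$. If $B<n$, apply (S) with $m=B$.

If $B\ge n$, the budget allows at most $c\Delta L/\varepsilon^2$ resets. We use the function $F_M:\mathbb R^M\to\mathbb R$ of [10], in the form of [9, Lemma 2]. It has these properties:

- $F_M(0)-\inf F_M\le12M$, and $\nabla F_M$ is 152-Lipschitz.
- If $z$ is supported on the first $j$ coordinates, then $\nabla F_M(z)$ is supported on the first $j+1$.
- If the last coordinate of $z$ is zero, then $|\nabla F_M(z)|>1$.

Use no noise, and on the first $M$ coordinates of $z$ take
$$f(w)=\frac{152\varepsilon^2}{L}F_M\Big(\frac{Lz}{152\varepsilon}\Big),\qquad M=\Big\lfloor\frac{\Delta L}{1824\varepsilon^2}\Big\rfloor.$$
By (11), each reset adds at most one coordinate to the support of $z$. For small $c$ there are fewer than $M$ resets, so every iterate has gradient norm greater than $\varepsilon$.

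**Momentum.** Put
$$n=n_\kappa(\theta),\qquad k=\min\{\lfloor1/(1-\beta)\rfloor,\ n-1\},\qquad\rho=32\varepsilon/L.$$
If $k=n-1$ and $\eta<\rho/k$, then $N\eta\le64c\Delta/\varepsilon\le R$, and the noiseless ramp suffices. Otherwise we choose a frequency $\gamma$ according to two cases.

- (a) If $k=\lfloor1/(1-\beta)\rfloor$, put $\gamma=0$.
- (b) If not, then $k=n-1$ and $\eta\ge\rho/k$. Put $\gamma=1/(k\eta)\le1/\rho$.

Take
$$f(w)=\varepsilon\rho\Big[16\tanh\frac y\rho+\tanh\frac r\rho+2\cos(\gamma r)\sin\frac{s^{(1)}}\rho+2\sin(\gamma r)\sin\frac{s^{(2)}}\rho\Big].$$
The absolute values of its second partial derivatives sum to at most $32\varepsilon/\rho=L$, so it is $L$-smooth. Its initial gap is at most $20\varepsilon\rho\le\Delta$.

Use the noise of Lemma D.3 with $b=\sigma/2$. Since $k<n$, we have $\kappa_k>\theta^2k$. Thus, with probability at least $0.9$,
$$\|v_t^x\|_*\ge14\varepsilon(1-\beta)k\qquad\text{for }2k-1\le t\le N.$$
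Also $v_t^y\ge16\varepsilon\beta^t$, because $\partial_yf$ is positive and equals $16\varepsilon$ at the origin.

We show by induction that $s_t=0$ for all $t\le N$. Suppose this holds through time $t$. Then $\partial_rf>0$ at all these iterates, so $r_j=-j\eta$ by (11). Identifying $\mathbb R^2$ with $\mathbb C$, we get $\nabla_sf(w_j)=2\varepsilon e^{-\mathrm ij\gamma\eta}$. In particular, $|v_t^s|\le2\varepsilon$.

- If $t\le2k-2$, then $v_t^y\ge16e^{-2}\varepsilon>2\varepsilon$.
- If $t\ge2k-1$ in case (a), then $(1-\beta)k\ge\frac12$, so $\|v_t^x\|_*\ge7\varepsilon$.
- If $t\ge2k-1$ in case (b), sums of consecutive terms $e^{-\mathrm ij/k}$ have modulus at most $1/\sin(1/(2k))\le3k$. Abel summation gives
$$|v_t^s|\le2\varepsilon\beta^t+6\varepsilon(1-\beta)k\le\tfrac18v_t^y+\tfrac37\|v_t^x\|_*.$$

In each case (12) applies, so $s_{t+1}=0$. Hence every iterate has gradient norm at least $2\varepsilon$.

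**STORM, PAGE and SPIDER.** Let $n=n_\tau(\theta)$. If $N<n$, apply (S) with $m=N$. We may therefore assume $N\ge n$. For $c\le\frac12$, the bound on $N$ then implies
$$N\le2c\,\frac{\Delta L}{\varepsilon^2}\sqrt{n\kappa_n}.\tag{14}$$
By (4), these estimators have no error in the $s$ block, since our noise vanishes there. We distinguish three ranges of step size.

*Large steps.* Suppose $\eta\ge4\pi\varepsilon/L$. Put
$$\gamma=\frac{2\pi}\eta\Big\lfloor\frac{L\eta}{4\pi\varepsilon}\Big\rfloor\in\Big[\frac L{4\varepsilon},\frac L{2\varepsilon}\Big],\qquad f(w)=\frac{2\varepsilon}\gamma\sin(\gamma s^{(1)}),$$
and use no noise. This function is $L$-smooth with initial gap at most $8\varepsilon^2/L\le\Delta$. Each step covers a whole number of periods, so the gradient norm is always $2\varepsilon$.

*Small steps.* Suppose $L\eta\sqrt{(n-1)\kappa_{n-1}}\le1000\varepsilon$. By (2),
$$\sqrt{j\kappa_j}\le2\sqrt{(j-1)\kappa_{j-1}}\qquad(j\ge2).\tag{15}$$
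Together with (14), this gives $N\eta\le4000c\Delta/\varepsilon\le R$. The noiseless ramp suffices.

*Intermediate steps.* Otherwise, let $k$ be the least integer with $L\eta\sqrt{k\kappa_k}>1000\varepsilon$. Then $2\le k<n$. Minimality, (15), and the consequence $\kappa_n\le2n\kappa_k/k$ of (2) give
$$k\eta\le\frac{2000\varepsilon}L\sqrt{\frac k{\kappa_k}}\le\frac{2000\varepsilon}L\sqrt{\frac{2n}{\kappa_n}}.$$
By (14), $2k\eta N/n\le R$ for small $c$. So it suffices to use the ramp with a noise under which $s$ moves at most $2kN/n$ times. There are three cases.

- *PAGE or SPIDER with $B<n$.* Apply (S) with $m=B$. Then $s$ never moves.
- *STORM with $(1-\beta)k>1$.* From time $k$ on, the last $k$ samples carry weight $1-\beta^k>\frac12$. Apply (S) with $m=k$. Then $s$ moves at most $k\le2kN/n$ times.
- *All remaining cases.* Here $(1-\beta)k\le1$, and there are at most $N/n$ resets: either $B\ge n$, or the method is STORM and resets once. Use Lemma D.3 with $b=L\eta/8$. The noise is $L$-Lipschitz and bounded by $L\eta/4\le\pi\varepsilon\le\sigma$. The right side of (13) exceeds $1000\varepsilon/272>2\varepsilon$. By (12), $s$ moves at most $2k-1$ times per reset.

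This covers all parameter choices. ∎

## E Related Work

**Estimators in normed spaces.** The estimators come from [2, 4, 5, 6] and their unification in [1]. Cutkosky and Mehta showed that momentum removes the need for batches in normalized SGD [2], and extended the analysis to smooth norms [3]. Zhang and Lin [7] treat momentum in arbitrary matrix norms through a martingale constant, with a matching lower bound for the spectral norm. Sokolov, Tyurin and Richtárik [8] analyze batched normalized descent through a regularity constant of the dual.

Our undelayed Family 1 upper bounds are routine versions of these arguments. To our knowledge, the mixed bound for STORM, the matching lower bounds for arbitrary profiles, and the resulting separations are new.

**Lower bounds.** Minimax lower bounds in Euclidean space appear in [9, 10], and we use their hard function in one case. Drori and Shamir [11] prove lower bounds tailored to SGD. Storing samples in auxiliary coordinates of the iterate has a precedent in generalization lower bounds [20]. Lemma D.3 uses that idea to simulate a prescribed martingale with bounded Lipschitz noise.

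**Independent and adaptive sampling.** The distinction between Rademacher and martingale type is due to Pisier and James [12, 14]. Its role in online learning, including the threshold example, is developed in [17, 18]. There an adversary supplies the adaptivity. Here the samples are i.i.d. and the objective is fixed, and the adaptivity comes from the optimizer itself.

The proof of (9) combines Yurinskii's martingale method [16, Ch. 6] with value functions of the kind used in [19]. The exponent $10/3$ in Theorem 6.3 is also that of the Euclidean SCSG method [21].
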